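# Limits of the ReLU-ReHU Decomposition: Convex Piecewise Linear-Quadratic Losses That Do Not Split Exactly into Smaller Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReHLine solver of Dai and Qiu rests on the fact that every nonnegative convex piecewise linear-quadratic (PLQ) loss of one variable is a finite sum of two kinds of units, ReLU and ReHU. We prove sharp limits on extending this fact to several variables. We consider exact decompositions into convex PLQ units that may also use affine substitutions, latent variables, linear constraints, and any strictly convex or differentiable convex functions. For every $k\ge2$, we construct a convex PLQ loss of $k$ variables for which every such decomposition contains a PLQ unit of at least $k$ variables. Already for two variables, no dictionary of PLQ units depending algebraically on a bounded number of real parameters generates all losses. For three variables, no finite dictionary of PLQ units generates even the four-piece losses with rational coefficients. The proofs study the isometries carried by chains of segments on which a loss is affine.

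## 1 Introduction

Many solvers for empirical risk minimization begin by rewriting the loss in terms of a few standard units. ReHLine [7] is a clean example. Its Theorem 1 writes every convex PLQ loss $L:\mathbb R\to\mathbb R_{\ge0}$ as a finite sum of the units

$$\mathrm{ReLU}(z)=\max(z,0),\qquad \mathrm{ReHU}_\tau(z)=\max_{0\le\mu\le\tau}\{\mu z-\mu^2/2\},$$

with affine arguments. Its Theorem 2 then assigns one box-constrained dual variable to each unit. As a result, a fixed set of coordinate updates serves every loss in the class.

In multiclass classification and multi-output regression the loss has several arguments, and the problem becomes

$$\min_{\beta\in\mathbb R^d}\ \sum_{i=1}^n L_i(X_i\beta)+\tfrac12\|\beta\|^2\quad\text{s.t. } A\beta+b\ge0,\qquad X_i\in\mathbb R^{k\times d}. \tag{1}$$

This paper asks whether some dictionary of simple PLQ units can play the role of ReLU and ReHU for the losses in (1).

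Plain sums are too restrictive for this question. The loss $\max(z_1,z_2,z_3)$ is not a sum of convex functions of single linear forms, yet one latent variable and three linear constraints represent it. We therefore allow latent variables and linear constraints. We also allow, at no cost, strictly convex functions and differentiable convex functions of any number of variables.

**Outline.** Section 2 defines the model, and Section 3 states the lower bounds. Their proofs have three ingredients. First, if a loss is affine along a segment, every unit in its decomposition is affine along a corresponding segment. Second, such segments induce isometries between the pieces of a PLQ function, for the metrics given by its Hessians. Third, there are losses whose isometries cannot be shared among units, so that one unit must reproduce them. Table 1 summarizes the results.

Table 1: Dictionaries of convex PLQ units, and losses they do not generate in the sense of Definition 1.

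| DICTIONARY | LOSS NOT GENERATED | RESULT |
|---|---|---|
| All units of fewer than $k$ variables | A loss of $k$ variables, for each $k\ge2$ | Theorem 1 |
| Countably many algebraic families, with a common bound on the number of parameters | A Lipschitz loss of two variables | Theorem 2 |
| Any finite set of units | A rational four-piece loss of three variables | Theorem 3 |

**Contribution.** For exact decompositions in this model, we prove the following.

1. Units of $k$ variables are necessary for losses of $k$ variables. This is optimal, since a loss is its own decomposition.
2. A dual formulation like that of ReHLine, with PLQ blocks in place of scalar coordinates, can need a block of size $k$.
3. In two variables, a single unit can be forced to encode arbitrarily many independent knots.
4. Restricting to rational data does not rescue finite dictionaries in three variables.

## 2 The decomposition model

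A proper convex function $h:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ is *PLQ* if its domain is a finite union of closed polyhedra, called pieces, on each of which $h$ is a polynomial of degree at most two. It is *defined over* a subfield $K\subset\mathbb R$ if the pieces and polynomials can be written with coefficients in $K$.

We call a proper convex function *regular* if it is strictly convex on its domain, or if its domain is open and it is differentiable there. Convex quadratics, ReHU, the logistic loss and log-sum-exp are all regular.

**Definition 1** (Decomposition). *A decomposition of $L$ is an identity*

$$L(z)=\min_u\Big\{t(z,u)+\sum_{i=1}^I c_i\,h_i\big(w_i(z,u)\big):\ (z,u)\in P\Big\}\quad\text{for all } z, \tag{2}$$

*with the minimum attained whenever $L(z)$ is finite. Here $P$ is a polyhedron, $t$ and the $w_i$ are real affine maps, $c_i>0$, and each unit $h_i$ is convex PLQ or regular. A unit is essential if it is not regular. A dictionary $\mathcal D$ of convex PLQ functions generates $L$ if $L$ has a decomposition whose essential units all belong to $\mathcal D$.*

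The numbers of units, latent variables and constraints are finite but otherwise unrestricted. Sums, positive multiples, affine substitutions and attained partial minimizations of programs (2) are again of this form. The model also covers dual formulations.

**Proposition 1** (Dual formulations). *Suppose that*

$$L(z)=\sup_{\mu\in Q}\Big\{\mu^{\mathsf T}(Bz+b)-\tfrac12\|C\mu\|^2-\sum_i g_i(\mu_i)\Big\}, \tag{3}$$

*where $Q$ is a polyhedron, the $\mu_i$ are blocks of coordinates, the $g_i$ are convex PLQ, and the objective is finite somewhere on $Q$. Then $L$ has a decomposition whose units are $\frac12\|\cdot\|^2$ and the conjugates $g_i^*$.*

Some restriction on the units is unavoidable. The disjunctive formulation of [4] represents every convex PLQ function with copies of one bivariate unit, the closure of $x^2/y$ on $y>0$. That unit is neither PLQ nor regular.

## 3 Lower bounds

### 3.1 Number of variables

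For $a\in\mathbb R^m\setminus\{0\}$, $x\in\mathbb R^m$ and $s\ge0$, define

$$\psi_a(x,s)=s\,|a^{\mathsf T}x|+\tfrac12\|a\|^2s^2 .$$

We call $a$ a *mirror*, and write $S_a$ for the reflection in $a^\perp$. On $\mathbb R^2\times\mathbb R$, put

$$L_a(x,y)=\tfrac12\|x\|^2+\psi_{e_1}\big(x,\mathrm{ReLU}(y)\big)+\psi_a\big(x,\mathrm{ReLU}(-y)\big). \tag{4}$$

For $k\ge4$, set $m=k-2$ and take the $k$ mirrors

$$a_1=e_1,\quad a_2=2e_1+e_2,\quad a_3=3e_1+2e_2,\quad a_{3+i}=e_i-e_{i+1}\ \ (1\le i<m).$$

Let $Y=\operatorname{conv}\{(j,j^2):j=1,\dots,k\}$ and $s_j(y)=\mathrm{ReLU}\big(1-2(y_2-2jy_1+j^2)\big)$. On $\mathbb R^m\times\mathbb R^2$, put

$$L^{(k)}(x,y)=\tfrac12\|x\|^2+\sum_{j=1}^k\psi_{a_j}\big(x,s_j(y)\big)\quad\text{for } y\in Y, \tag{5}$$

and $L^{(k)}=+\infty$ otherwise. Appendix A shows that (4) and (5) are convex PLQ, with $4$ and $2k+1$ pieces respectively.

**Theorem 1.** *For every $k\ge2$, there is a finite nonnegative convex PLQ loss on $\mathbb R^k$ every decomposition of which has an essential unit of at least $k$ variables. The same conclusion holds for $L_{(2,1)}$ when $k=3$, and for $L^{(k)}$ when $k\ge4$.*

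Thus the hierarchy by number of variables per unit is strict at every level. Proposition 1 gives the dual statement.

**Corollary 1.** *Every formulation (3) of a loss from Theorem 1 has a block of dimension at least $k$.*

### 3.2 Number of parameters

Fix an even $J\ge2$ and knots $0=b_0<b_1<\dots<b_J=1$. For $x\in[0,1]$, let $D_+(x)$ be the distance to $\{0,1\}$ and $D_-(x)$ the distance to the set of knots. Extend both functions by zero. Define

$$R_b(x,y)=\mathrm{ReHU}_1(x)+\tfrac12|y|+\tfrac12\mathrm{ReLU}\big(D(x)-|y|\big)^2-\tfrac12D(x)^2, \tag{6}$$

where $D=D_+$ for $y\ge0$ and $D=D_-$ for $y\le0$. This is a nonnegative Lipschitz convex PLQ loss on $\mathbb R^2$.

**Theorem 2.** *Let $1,b_1,\dots,b_{J-1}$ be linearly independent over $\mathbb Q$. If the essential units $h_i$ of a decomposition of $R_b$ are defined over fields $K_i$, then one of the fields $K_i$ contains all the knots.*

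This is optimal, because $R_b$ is itself defined over $\mathbb Q(b_1,\dots,b_{J-1})$.

**Corollary 2.** *Let $K_0\subset\mathbb R$ be a countable field and $\kappa$ an integer. Suppose every member of $\mathcal D$ is defined over some extension of $K_0$ of transcendence degree at most $\kappa$. Then $\mathcal D$ fails to generate some loss $R_b$.*

To see this, choose $J-1>\kappa$ interior knots that are algebraically independent over $K_0$. The corollary covers any countable collection of families whose coefficients are algebraic functions of at most $\kappa$ real parameters. The units may have any number of variables.

### 3.3 Finite dictionaries and rational data

Theorem 2 uses irrational knots. In three variables, an arithmetic obstruction persists for rational data.

**Theorem 3.** *A finite dictionary of convex PLQ functions generates only finitely many of the losses $L_a$ with $a\in\mathbb Z^2$ and $\|a\|^2$ prime.*

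There are infinitely many such losses, since every prime congruent to $1$ modulo $4$ is a sum of two squares.

### 3.4 The common obstruction

**Flat chains.** A segment, possibly a single point, is *flat* for a convex function $h$ if $h$ is finite and affine on it. Let $\rho_h(v,v')$ be the least number of flat segments in a chain from $v$ to $v'$. A *leaf* is a class of points at finite $\rho_h$-distance from one another.

**Cells.** Fix a description of a convex PLQ function $h$ over $K$. The hyperplanes in that description partition $\operatorname{dom}h$ into finitely many relatively open convex *cells*. On a cell $\sigma$, the function $h$ agrees with a convex quadratic on $\operatorname{aff}\sigma$. Factoring out the null directions of its Hessian gives an affine map

$$\pi_\sigma:\operatorname{aff}\sigma\to E_\sigma ,$$

and the Hessian makes $E_\sigma$ a Euclidean space. We choose coordinates, not necessarily orthonormal, in which $\pi_\sigma$ is defined over $K$. The *rank* of $\sigma$ is $\dim E_\sigma$. Its *fibers* are the nonempty sets $\sigma\cap\pi_\sigma^{-1}(e)$.

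**Lemma 1.** *For each ordered pair of cells $\sigma,\sigma'$ joined by a flat segment, there is an affine isometry $T_{\sigma\sigma'}$ from an affine subspace of $E_\sigma$ into $E_{\sigma'}$, defined over $K$, such that*

$$\pi_{\sigma'}(v')=T_{\sigma\sigma'}\,\pi_\sigma(v)$$

*for every flat segment $[v,v']$ with $v\in\sigma$ and $v'\in\sigma'$.*

A composition of $\ell$ such maps, on its natural domain, is a *transport of length $\ell$*. There are finitely many for each $\ell$. If $\rho_h(v,v')\le\ell$, one of them sends the projection of $v$ to that of $v'$.

**Thick sets and returns.** Call a nonempty set $\Omega\subset\mathbb R^m$ *thick* if none of its nonempty relatively open subsets is covered by finitely many hyperplanes. For a loss $L(x,y)$ and a fixed $y_0$, abbreviate $\rho_L((x,y_0),(x',y_0))$ to $\rho(x,x')$.

An affine map $g$ of $\mathbb R^m$ is a *return* to an open set $U$ if, on some nonempty relatively open subset of $\Omega\cap U$, we have $gx\in\Omega\cap U$ and $\rho(x,gx)$ is bounded.

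**Lemma 2** (Transfer to one unit). *Let $L$ be convex PLQ and $\Omega$ thick. Suppose $\Omega\times\{y_0\}$ lies in one leaf, and $L(x,y_0)=\frac12\|x\|^2$ on an open set containing $\Omega$. Fix a decomposition of $L$ and cells for its essential units.*

*Then there are an essential unit $h$, a cell $\sigma$ of $h$, an open set $U$ meeting $\Omega$, and an affine map $\omega$ with $\omega(U)\subset\sigma$, such that:*

- (a) *the affine map $\alpha=\pi_\sigma\circ\omega$ is not constant;*
- (b) *$\rho_h(\omega(x),\omega(x'))\le\rho(x,x')$ for $x,x'\in\Omega\cap U$;*
- (c) *for every return $g$ to $U$, some transport $T$ satisfies $\alpha\circ g=T\circ\alpha$ on all of $\mathbb R^m$;*
- (d) *$h$ has more than $\operatorname{rank}\sigma$ variables.*

For $L^{(k)}$, the returns include enough rotations to force $\operatorname{rank}\sigma\ge k-2$, so (d) gives $k-1$ variables. The last variable comes from a counting argument. With only $k-1$ variables, the relevant leaves of the unit would be curves and would grow linearly. The corresponding leaf of the loss grows at least quadratically.

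## 4 Related work

**PLQ modeling.** The closest result is the univariate decomposition of Dai and Qiu [7]. The dual form of Rockafellar and Wets [14, Example 11.18] underlies the calculus of Aravkin, Burke and Pillonetto [1], which builds multivariate penalties from simpler ones. The polyhedral case of that form is (3) with no $g_i$. Cui, Chang, Hong and Pang [6] express general PLQ functions through elementary functions. Their starting point is a difference-of-convex representation, which falls outside (2).

**Sums of low-dimensional functions.** Lu [12] and Hertrich, Basu, Di Summa and Skutella [9] prove lower bounds on the number of arguments needed in sums of maxima. Their targets are piecewise linear. Every convex piecewise linear function has a decomposition (2) with no units at all, so such bounds do not survive latent variables and constraints.

**Block size in conic lifts.** Theorem 1 is closest in spirit to the block-size lower bounds of Fawzi [8], Averkov [2] and Saunderson [15], which rest on neighborliness. Every convex PLQ epigraph has a lift using three-dimensional second-order cones. Those criteria therefore cannot give a bound that grows with $k$ here.

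**Sources of the tools.** Reflections are used to construct extended formulations in [3, 10]; here they obstruct them. Transports and leaf growth are adapted from holonomy and growth in foliation theory, as in Plante [13]. Theorem 2 uses Keane's minimality theorem for interval exchanges [11].

## 5 Conclusion

For exact decompositions into PLQ and regular units, the economy of the ReLU-ReHU theorem is confined to one variable. Two variables already need units with unboundedly many parameters, and $k$ variables need units of $k$ variables.

**Limitation.** The bounds concern exact representation of the loss itself, in the worst case. They do not rule out approximation, for which compact polyhedral models exist [3]. They also do not rule out reformulations that merge the loss with the ridge term of (1), and they are not lower bounds on running time.

## A Example losses

**Lemma 3** (Mirror losses). *The functions (4) and (5) are convex PLQ. Each has a point $y_0$ such that $L(x,y_0)=\frac12\|x\|^2$ for all $x$, and $\rho(x,S_ax)\le4$ for each of its mirrors $a$ and all $\|x\|\le1$. The chains stay in $\|x\|\le1$.*

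*Proof.* Let $\bar x$ be the projection of $x$ onto $a^\perp$. Then

$$\tfrac12\|x\|^2+\psi_a(x,s)=\tfrac12\|\bar x\|^2+\tfrac12\Big(\frac{|a^{\mathsf T}x|}{\|a\|}+\|a\|s\Big)^2. \tag{7}$$

This is convex in $(x,y)$ whenever $s$ is a nonnegative convex function of $y$.

At the vertex $(i,i^2)$ of $Y$, the affine argument of $s_j$ equals $1-2(i-j)^2$. Two distinct arguments thus have a nonpositive sum at every vertex, and hence on $Y$. So at most one $s_j$ is positive at any point of $Y$.

It follows that (5) is the maximum of $k$ finite convex functions (7), restricted to $y\in Y$. It has one piece over $Y_0=\{y\in Y:\text{all } s_j(y)=0\}$, and two pieces for each $j$ according to the sign of $a_j^{\mathsf T}x$.

Let $y^j$ be the midpoint between vertex $j$ and a vertex $j\pm1$. Then $y^j\in Y_0$. On the segment from $y^j$ to vertex $j$, the function $s_j$ rises linearly from $0$ to $1$ and the others vanish. Let $\bar y$ be the point of this segment with $s_j(\bar y)=|a_j^{\mathsf T}x|/\|a_j\|^2\le1$. For any $y_0\in Y_0$, identity (7) shows that the loss is constant along the chain

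$$(x,y_0),\quad (x,y^j),\quad (\bar x,\bar y),\quad (S_{a_j}x,y^j),\quad (S_{a_j}x,y_0).$$

The same argument applies to (4), with $y_0=y^j=0$ and the two half-lines of the $y$-axis. ∎

**Lemma 4** (Planar loss). *The function $R_b$ is nonnegative, Lipschitz and convex PLQ, and $R_b(x,0)=x^2/2$ on $[0,1]$. Put $\delta_j=1-b_{j-1}-b_j$. With $y_0=0$, we have $\rho(x,x+\delta_j)\le4$ for $x\in(b_{j-1},b_j)$.*

*Proof.* Both formulas in (6) equal $\mathrm{ReHU}_1(x)$ at $y=0$, so $R_b$ is continuous. The function $\mathrm{ReHU}_1-\frac12D^2$ is affine on each interval where $D$ has constant slope $\pm1$, and on each side of $[0,1]$. Hence $R_b$ is convex and PLQ on each corresponding half-strip. Moreover,

$$\partial_xR_b=\mathrm{ReHU}_1'-\min(D,|y|)\,D',\qquad \partial_{|y|}R_b=\tfrac12-\mathrm{ReLU}(D-|y|)\ge0.$$

The slope $D'$ jumps upward only where $D=0$, so all jumps of $\partial_xR_b$ are nonnegative. The jump of $\partial_yR_b$ across $y=0$ is $1-D_+-D_-\ge0$. This proves convexity. The same formulas give the Lipschitz bound and $R_b\ge\mathrm{ReHU}_1\ge0$.

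Let $x$ lie in an interval between consecutive zeros of $D_\pm$, with midpoint $c$. Along the segment from $(x,0)$ to $(c,\pm|x-c|)$, the quantity $D-|y|$ is constant, so the segment is flat. By symmetry, $\rho(x,2c-x)\le2$. Reflecting first with $D_-$ and then with $D_+$ sends $x$ to $1-(b_{j-1}+b_j-x)=x+\delta_j$. ∎

## B Technical proofs

We use the following standard facts about proper convex PLQ functions [14, 10.21, 10.22, 11.14, 11.16, 11.32]:

- They have a subgradient at every point of their domain, and attain their infimum when it is finite.
- Their conjugates, sums, affine compositions and infimal convolutions are PLQ when proper.
- The sum and chain rules for their subgradients need no constraint qualification.

A set is *semilinear* if it is a finite union of sets described by finitely many strict or weak linear inequalities. Projections of semilinear sets over $K$ are semilinear over $K$.

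**Proof of Proposition 1**

Let $G(\mu)=\frac12\|C\mu\|^2+\sum_ig_i(E_i\mu)$ on $Q$ and $+\infty$ elsewhere, where $E_i\mu=\mu_i$. Then $L(z)=G^*(Bz+b)$. For every splitting $v=v_0+C^{\mathsf T}v'+\sum_iE_i^{\mathsf T}v_i$, Fenchel's inequality gives

$$G^*(v)\le\sup_{\mu\in Q}\mu^{\mathsf T}v_0+\tfrac12\|v'\|^2+\sum_ig_i^*(v_i).$$

If $G^*(v)$ is finite, then $v\in\partial G(\mu)$ for some $\mu$, and the sum and chain rules give a splitting with equality. The first term on the right has a polyhedral epigraph, so it can be absorbed into $t$ and $P$. ∎

**Proof of Lemma 1**

A segment is flat exactly when its endpoints have a common subgradient. For the forward direction, take a subgradient at the midpoint.

Each piece $P_j$, with polynomial $q_j$, either contains $\sigma$ or misses it. In the first case, its tangent cone is the same at all points of $\sigma$. For $v\in\sigma$, we have $g\in\partial h(v)$ if and only if

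$$\langle g-\nabla q_j(v),d\rangle\le0$$

for each piece containing $\sigma$ and each of the finitely many generators $d$ of its tangent cone. Therefore

$$\Gamma_\sigma=\{(v,g):v\in\sigma,\ g\in\partial h(v)\}\ \text{ is convex and semilinear over } K. \tag{8}$$

The same holds for $Z=\{(v,v',g):(v,g)\in\Gamma_\sigma,\ (v',g)\in\Gamma_{\sigma'}\}$.

Take a segment $(v_\lambda,v'_\lambda,g_\lambda)$, $0\le\lambda\le1$, in $Z$, with increments $\Delta v,\Delta v',\Delta g$. The quadratic $H(\lambda)=h(v_\lambda)$ satisfies $H'(\lambda)=\langle g_\lambda,\Delta v\rangle$. Hence

$$\|\pi_\sigma v_1-\pi_\sigma v_0\|^2=H''=\langle\Delta g,\Delta v\rangle .$$

The function $h^*(g_\lambda)=\langle g_\lambda,v_\lambda\rangle-H(\lambda)$ then has second derivative $2\langle\Delta g,\Delta v\rangle-H''=H''$. Repeating the computation with $v'$ in place of $v$ gives

$$\|\pi_\sigma v_1-\pi_\sigma v_0\|=\|\pi_{\sigma'}v'_1-\pi_{\sigma'}v'_0\|.$$

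The image of $Z$ in $E_\sigma\times E_{\sigma'}$ is convex, so this equality of distances extends to its affine hull. The hull is thus the graph of an isometry. It is defined over $K$ because the image is semilinear over $K$. ∎

**Proof of Lemma 2**

*Step 1: flat segments pass to the units.* Consider any program (2) whose value function is affine on $[z,z']$, and let $u,u'$ be optimal at the endpoints. On the segment from $(z,u)$ to $(z',u')$, the objective is at most its linear interpolant by convexity. It is also at least the value function, which equals that interpolant. So the objective is affine there, and so is each convex summand. Thus

$$[\,w_i(z,u),\ w_i(z',u')\,]\ \text{ is flat for every } h_i. \tag{9}$$

*Step 2: removing the regular units.* Let $\mathcal C$ be the leaf containing $\Omega\times\{y_0\}$, and choose an optimal $u_z$ for each $z\in\mathcal C$. By (9), the argument of a strictly convex unit takes the same value $v_i$ for all $z\in\mathcal C$. A differentiable convex function has the same tangent affine function at both ends of a flat segment. So each differentiable unit has a single tangent for all $z\in\mathcal C$.

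Let $F(z,u)$ be the objective of (2), extended by $+\infty$ outside $P$. Form $F_0$ by two replacements:

- Replace each differentiable unit by its tangent.
- Replace each remaining regular unit by the constant $h_i(v_i)$ and the constraint $w_i=v_i$.

Then $F_0$ is convex PLQ, and its only units are the essential ones. Put $L_0(z)=\inf_uF_0(z,u)$.

For $z\in\mathcal C$ and $\xi\in\partial L(z)$, the point $(z,u_z)$ minimizes $F(z',u)-\langle\xi,z'\rangle$ jointly in $(z',u)$. Linearizing differentiable summands at a minimizer of a convex function preserves minimality, since directional derivatives are unchanged. Adding constraints that the point satisfies also preserves it. Consequently,

$$L_0(z)=F_0(z,u_z)=L(z),\qquad(\xi,0)\in\partial F_0(z,u_z),\qquad\xi\in\partial L_0(z). \tag{10}$$

A flat segment of $L$ that meets $\mathcal C$ lies in $\mathcal C$, so it is also flat for $L_0$.

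*Step 3: an affine optimal solution.* Consider the set of $(x,u)$ such that $(\xi,0)\in\partial F_0(x,y_0,u)$ for some $\xi$. At each of its points, $u$ is optimal for $L_0(x,y_0)$. By (8) applied to $F_0$, it is a finite union of convex semilinear sets. Subdivide these so that, on each, the argument of every essential unit $h_i$ stays in one cell $\sigma_i$.

By (10), the projections of these sets to $\mathbb R^m$ cover $\Omega$. Their boundaries lie in finitely many hyperplanes, so some point of $\Omega$ is interior to one projection. Take an open simplex $U$ around that point with vertices in the projection. Lifting the vertices and interpolating gives an affine optimal solution $u(x)$ on $U$.

*Step 4: choosing the unit.* Let $\omega_i(x)=w_i(x,y_0,u(x))$, and let $W_i$ be the linear part of $\pi_{\sigma_i}\circ\omega_i$. On $U$, the function $L_0(\cdot,y_0)$ is quadratic, with second derivative $\sum_ic_i\|W_id\|^2$ in direction $d$. By (10), its gradient equals $x$ at every $x\in\Omega\cap U$. This set has more than one point, so some $W_i$ is nonzero.

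Choose this unit, which gives (a). Applying (9) to $F_0$ along a chain gives (b).

For (c), let $\ell$ bound $\rho(x,gx)$ on the relatively open set in the definition of a return. By (b) and Lemma 1, that set is covered by the finitely many affine subspaces

$$\{x:\ \alpha(x)\in\operatorname{dom}T,\ \ \alpha(gx)=T\alpha(x)\},$$

where $T$ runs over the transports of length $\ell$ from $E_\sigma$ to itself. By thickness, one of them is $\mathbb R^m$.

For (d), suppose the rank of $\sigma$ equals the number of variables. Then $\sigma$ is open and $h$ is strictly convex on it, so its points are singleton leaves. By (b), $\omega$ is constant on $\Omega\cap U$. This set affinely spans $\mathbb R^m$, contradicting (a). ∎

**Lemma 5** (Linear growth). *Let $h$ be convex PLQ with $M$ cells and at most $m+1$ variables. Suppose all points within $\rho_h$-distance $\ell$ of $v$ lie in cells of rank at least $m$. Then these points lie in at most $2M\ell+1$ fibers.*

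*Proof.* A fiber of a cell of rank at least $m$ is either a point or an open interval in a cell of dimension $m+1$. Form a graph on these fibers by joining each interval to those of its endpoints that are among the point fibers.

An interval has at most two neighbors. A point that has a neighbor lies in a cell of dimension exactly $m$. Such a cell borders at most two cells of dimension $m+1$, and each of those has at most one interval fiber ending at the point. So all degrees are at most two.

A flat segment meets each cell within a single fiber. A flat segment contained in cells of rank at least $m$ is therefore divided into at most $M$ consecutive parts. Of two consecutive parts, one contains a limit point of the other. The latter part then lies in an interval fiber, and the limit point is an endpoint of that fiber.

A chain of length $\ell$ from $v$ thus gives a walk of length at most $M\ell$. In a graph of maximum degree two, such walks reach at most $2M\ell+1$ vertices. ∎

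**Proof of Theorem 2**

Let $\phi$ be the map of $[0,1)$ that translates $[b_{j-1},b_j)$ by $\delta_j$. It is the interval exchange that reverses the order of the $J$ intervals. We use two classical facts.

- An interval exchange with an irreducible permutation and rationally independent lengths has all orbits dense [11].
- The first-return map to a half-open subinterval is again an interval exchange, and the return time is bounded [5, Chapter 5].

Let $\Omega$ be a two-sided orbit that avoids the knots. It is dense, hence thick, and by Lemma 4 it lies in one leaf. Apply Lemma 2, using for each $h_i$ a description over $K_i$. Let $K$ be the field of the selected unit. Write $\alpha(x)=\alpha(0)+xW$, where $W$ is a nonzero vector. Let $\Lambda$ be the rational span of the differences of points of $\Omega\cap U$.

*Claim 1: $\gamma W$ has coordinates in $K$ for every $\gamma\in\Lambda$.*

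It suffices to treat $\gamma=\phi^N(x)-x$ with both points in $\Omega\cap U$. Near $x$, the map $\phi^N$ is translation by $\gamma$, so this translation is a return. By Lemma 2(c), a transport $T$ translates the line $\alpha(\mathbb R)$ by $\gamma W$.

Consider the linear system in $(e,d)$:

$$e,\ e+d\in\operatorname{dom}T,\qquad Te=e+d,\qquad T(e+d)=e+2d.$$

It is defined over $K$ and has the real solution $(\alpha(0),\gamma W)$, so it has a solution over $K$. Every solution satisfies $T^Ne=e+Nd$ for all $N\ge1$. Since $T$ preserves distances, all solutions have the same $d$. This proves the claim.

*Claim 2: every $\delta_j$ belongs to $\Lambda$.*

Let $\chi:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear and zero on $\Lambda$. Then $\chi$ is constant on $\Omega\cap U$. Every point of $\Omega$ is a bounded number of iterates away from $U$, so $\chi$ is bounded on $\Omega$.

Let $\theta$ be the step function equal to $\chi(\delta_j)$ on the $j$-th interval. The sums

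$$\sum_{i=0}^{N-1}\theta(\phi^ix)=\chi(\phi^Nx)-\chi(x)$$

are bounded uniformly in $N$ and $x\in\Omega$. Each is a step function of $x$ and $\Omega$ is dense, so the same bound holds almost everywhere.

Since $\phi$ preserves length, integrating and letting $N\to\infty$ gives $\sum_j(b_j-b_{j-1})\chi(\delta_j)=0$. The lengths are rationally independent, so $\chi(\delta_j)=0$ for all $j$. As $\chi$ was arbitrary, the claim follows.

Since $J$ is even, $1=\sum_j(-1)^{j-1}\delta_j\in\Lambda$. Then $b_j=1-b_{j-1}-\delta_j\in\Lambda$ by induction. By Claim 1, both $W$ and $b_jW$ have coordinates in $K$. As $W\ne0$, every $b_j$ lies in $K$. ∎

**Proof of Theorem 1**

For $k=2$, take $R_b$ with $J=2$ and $b_1$ irrational. The preceding proof verifies the hypotheses of Lemma 2. Parts (a) and (d) give an essential unit of at least two variables.

Now let $k\ge3$. Use $L_{(2,1)}$ with $m=2$ if $k=3$, and $L^{(k)}$ with $m=k-2$ otherwise. Let $G$ be the group generated by the reflections in the mirrors.

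*Step 1: the cell has rank at least $m$.* Identify the first coordinate plane with $\mathbb C$. For $a$ in that plane, $S_aS_{e_1}$ multiplies it by $a/\bar a$ and fixes its orthogonal complement. By unique factorization in $\mathbb Z[i]$, the numbers

$$\zeta_1=\frac{2+i}{2-i},\qquad\zeta_2=\frac{3+2i}{3-2i}$$

are multiplicatively independent. In particular, $\zeta_1$ has infinite order. For $k\ge4$, the group $G$ also contains all coordinate permutations. So in every case $G$ contains a rotation of infinite order in each coordinate plane, and its closure contains $SO(m)$.

The orbit $\Omega=Ge_1$ is therefore dense in the unit sphere, and hence thick. By Lemma 3 it lies in one leaf. Apply Lemma 2, and let $W\ne0$ be the linear part of $\alpha$.

Every $g\in G$ close enough to the identity is a return to $U$, so by (c) it preserves $\ker W$. Such elements include a rotation of infinite order in each coordinate plane. The stabilizer of $\ker W$ in $O(m)$ is a closed group, so it contains $SO(m)$. Thus

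$$\ker W=\{0\}. \tag{11}$$

Hence $\operatorname{rank}\sigma\ge m$, and by (d) the unit $h$ has at least $m+1$ variables. This settles $k=3$.

*Step 2: one more variable for $k\ge4$.* Suppose $h$ has exactly $m+1$ variables, and let $M$ be its number of cells. Choose $x_0\in\Omega$ and $\eta>0$ with $B(x_0,2\eta)\subset U$. Cover the unit circle by $A$ arcs of diameter less than $\eta$. Fix an integer $N$ with

$$N^2/A>32MN+1.$$

At least $N^2/A$ of the distinct numbers $\zeta_1^i\zeta_2^j$, $0\le i,j\le N$, lie in one arc. Dividing by one of them gives at least $N^2/A$ distinct rotations $g\in G$ of the first coordinate plane with $\|g-I\|<\eta$. Each is a product of at most $4N$ mirror reflections. By Lemma 3, $\rho(x,gx)\le16N$ on $\Omega$.

Consider the finitely many transports of length at most $16N$ from $E_\sigma$ to cells of rank less than $m$. Their domains have dimension less than $m$. By (11), the preimages of these domains under $\alpha$ lie in hyperplanes. By thickness, some $x\in\Omega\cap B(x_0,\eta)$ avoids all these hyperplanes and has nonzero first coordinate.

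By Lemma 1, every point within $\rho_h$-distance $16N$ of $\omega(x)$ lies in a cell of rank at least $m$. By Lemma 5, these points occupy at most $32MN+1$ fibers.

On the other hand, the points $gx$ are distinct and belong to $\Omega\cap U$. By Lemma 2(b), their images under $\omega$ are within distance $16N$ of $\omega(x)$. By (11), those images lie in distinct fibers. There are at least $N^2/A$ of them, a contradiction. Hence $h$ has at least $m+2=k$ variables.

*Step 3: a finite loss.* The function $L^{(k)}$ is the restriction of a finite convex function. For large $\lambda$, it therefore has a subgradient of sup-norm at most $\lambda$ at every point of $\{\|x\|\le2\}\times Y$. Then

$$\tilde L(z)=\min_{z'}\big\{L^{(k)}(z')+\lambda\|z-z'\|_1\big\}$$

is finite, nonnegative and convex PLQ, and agrees with $L^{(k)}$ on that set. Steps 1 and 2 use only values on that set, so they apply to $\tilde L$. ∎

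**Proof of Theorem 3**

Fix cells and coordinates for each member of the dictionary. Extend the linear part of each map $T_{\sigma\sigma'}$ to a real matrix. Let $\mathcal R\subset\mathbb R$ be the ring generated by $1$ and the entries of these finitely many matrices.

Suppose the dictionary generates $L_a$, where $p=\|a\|^2$ is an odd prime. Regard $a$ as a Gaussian integer. Then $a$ and $\bar a$ are nonassociate primes, so $\zeta=a/\bar a$ has infinite order. Step 1 of the preceding proof applies. It gives an injective $W$, and a return $g$ that is multiplication by $\zeta^N$ for some $N\ge1$.

By Lemma 2(c), $Wg=BW$ for a square matrix $B$ with entries in $\mathcal R$. Thus $\zeta^N$ and $\zeta^{-N}$ are eigenvalues of $B$, and are integral over $\mathcal R$. So is

$$\zeta^N+\zeta^{-N}=\frac{a^{2N}+\bar a^{2N}}{p^N}.$$

The numerator is an integer that is not divisible by $a$, so it is coprime to $p$. By Bézout's identity, $1/p$ is integral over $\mathcal R$. Multiplying its monic equation of degree $e$ by $p^{e-1}$ shows that $1/p\in\mathcal R$.

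Only finitely many primes have this property. Indeed, the Nullstellensatz applied to $\mathcal R\otimes\mathbb Q$ gives a ring homomorphism $\mathcal R\to\overline{\mathbb Q}$. Choose an integer $d\ge1$ such that $d$ times the image of each generator is an algebraic integer. If $1/p\in\mathcal R$, then $d^j/p$ is an algebraic integer for some $j$, so $p$ divides $d$. Each prime corresponds to finitely many vectors $a$, which completes the proof. ∎
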